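# Knot Types of Closed Rational Framing Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knot types of the closed rational Pythagorean hodograph curves that are framed by one given rational spherical motion. These curves form an infinite-dimensional cone and have unbounded degree. Nevertheless, a generic motion frames only finitely many knot types. For every motion we prove that finiteness is equivalent to boundedness of the Casson invariant, and also to a condition on the self-intersections of curves in the cone. Infinitely many knot types require a contact of the tangent indicatrix with itself or with its antipodal curve, and a single suitable contact produces them. This is impossible for quaternion polynomials of degree at most three and happens in codimension one in every higher degree. Finally, we give a cubic motion which, when run $b$ times, frames exactly the knots of bridge number at most $b$.

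## 1. Introduction

A framing motion carries a rigid body along a space curve and keeps one body axis tangent to the curve. Its spherical part prescribes the tangent directions but leaves the speed free. Closed framing motions were constructed from polynomial Pythagorean hodograph (PH) curves in [6]. Schröcker and Šír [14] obtained infinitely differentiable ones from bounded rational PH curves. They showed that a rational spherical motion extends to a closed regular rational framing motion precisely if its tangent indicatrix has the origin inside its convex hull. This is the rational counterpart of a classical criterion for smooth curves [7].

The solution curves for one spherical motion form a convex cone. As we move through this cone, the curve may pass through itself and change its knot type. This raises the question studied here: *Which knots does a given spherical motion frame, and when are there only finitely many?*

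The closest earlier results bound a knot by counting the intersections of its indicatrix with great circles. This goes back to Milnor [13] and led to Kuiper's superbridge index [12]; see also [2]. Jeon and Jin [11] proved that only finitely many knots have superbridge index three. The method cannot give finiteness beyond this value, because all torus knots of type $(2,q)$ with $q\ge5$ have superbridge index four [12]. Convex integration produces curves with prescribed properties in every knot type [9, 10], but there the indicatrix is allowed to change. We are not aware of a previous study of the set of all knots with a fixed indicatrix.

Our central result, Theorem 3.6, characterizes the motions that frame finitely many knot types. In particular, the Casson invariant alone detects whether there are infinitely many. Theorem 4.4 translates this into a condition on contacts of the indicatrix, which is necessary and sufficient except in one boundary case. It follows that a generic motion of any degree frames finitely many knots, and that exceptions exist exactly from degree four on (Theorem 5.4). Theorem 4.5 determines all framed knots for an explicit sequence of motions.

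Section 2 introduces the class of curves we work with. Finiteness is characterized in Section 3 and interpreted geometrically in Section 4. Section 5 contains examples and the resulting degree thresholds.

## 2. Spherical Motions and the Curves They Frame

Let $\mathcal A(u,v)$ be a homogeneous quaternion polynomial of degree $n$ without real zeros. We substitute $(u,v)=(\cos\frac\theta2,\sin\frac\theta2)$ and set
$$\mathbf F=\mathcal A\,\mathbf i\,\mathcal A^*,\qquad \mathbf T=\mathbf F/\|\mathbf F\|.$$
Then $\mathbf F$ is a trigonometric polynomial of degree at most $n$ on the circle $\mathbb S=\mathbb R/2\pi\mathbb Z$, and $\mathbf T$ is the tangent indicatrix. If $\mathcal A=\alpha+\beta\mathbf k$, where $\alpha$ and $\beta$ have coefficients in $\mathbb R+\mathbb R\mathbf i$, then
$$\mathbf F=\bigl(|\alpha|^2-|\beta|^2,\ 2\operatorname{Re}(\alpha\beta),\ 2\operatorname{Im}(\alpha\beta)\bigr).\tag{1}$$

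We say that $\mathcal A$ *frames* a knot type if this type is represented by an embedded, bounded, regular rational PH curve with unit tangent $\mathbf T$. The set of these types is denoted by $\mathcal K(\mathcal A)$. We assume that the origin is an interior point of the convex hull of $\mathbf T(\mathbb S)$. Otherwise every closed curve with unit tangent $\mathbf T$ is planar, and at most the unknot is framed. By analyticity, $\mathbf F$ then spans $\mathbb R^3$ on every arc.

### 2.1. Speed Functions and Cones

Arcs of $\mathbb S$ are compact and non-degenerate, and $[s,t]$ is the positively oriented arc from $s$ to $t$. It is convenient to allow more general speeds than rational ones.

**Definition 2.1.** An *admissible arc* over $I$ is a continuous map $\mathbf r\colon I\to\mathbb R^3$ with $\mathbf r'=\lambda\mathbf F$, where $\lambda$ is piecewise smooth and has a positive lower bound. An *admissible curve* is such a map on all of $\mathbb S$. The set of all displacements $\int_I\lambda\mathbf F$ of admissible arcs over $I$ is denoted by $C(I)$.

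When parametrized proportionally to arc length, an admissible curve is a regular $C^1$ curve. It depends continuously on $\lambda\in L^1$ in the $C^1$ topology. Hence embeddedness and knot type are stable under small changes of $\lambda$.

**Lemma 2.2.**

1. The relation $\mathbf v\in C[s,t]$ persists under small changes of $\mathbf v$, $s$, $t$ and $\mathbf F$, and only a small change of $\lambda$ is needed.
2. $C(I)$ is the interior of the convex cone spanned by $\mathbf F(I)$. In particular, $\mathbf 0\in C(I)$ if and only if $C(I)=\mathbb R^3$, that is, if and only if the origin is interior to the convex hull of $\mathbf T(I)$.
3. Every $\mathbf v\in C(I)$ is attained by a step function $\lambda$ with at most seven steps.

*Proof.* The matrix $G(I)=\int_I\mathbf F\mathbf F^T$ is positive definite. Adding $\langle\mathbf c,\mathbf F\rangle$ to $\lambda$ changes the displacement by $G(I)\mathbf c$, so any small defect can be corrected. This proves 1.

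The open convex cone $C(I)$ has the same closure as the convex cone spanned by $\mathbf F(I)$, and as the convex cone spanned by the integrals $\int_J\mathbf F$ over arcs $J\subset I$. It is therefore the interior of both, which proves 2. By Carathéodory's theorem, $\mathbf v-\varepsilon\int_I\mathbf F$ is a non-negative combination of three such integrals for small $\varepsilon>0$. This proves 3. ∎

The next lemma is a variant of the density argument in [14].

**Lemma 2.3.** $\mathcal K(\mathcal A)$ is the set of knot types of embedded admissible curves.

*Proof.* Framed rational curves are admissible. Conversely, let $\lambda$ belong to an embedded admissible curve. Its Fejér means $\lambda_j$ have a common positive lower bound and converge to $\lambda$ in $L^1$. Put $\mathbf c_j=-G(\mathbb S)^{-1}\int_{\mathbb S}\lambda_j\mathbf F$, so that $\mathbf c_j\to\mathbf 0$. The trigonometric polynomial $(\lambda_j+\langle\mathbf c_j,\mathbf F\rangle)\mathbf F$ has mean zero. Its primitive is thus a bounded rational PH curve. For large $j$ it is regular and has the given knot type. ∎

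### 2.2. Chords and General Position

**Definition 2.4.** A *chord* is a pair $\{s,t\}$ of distinct points of $\mathbb S$. A curve *realizes* it if $\mathbf r(s)=\mathbf r(t)$. The chord is *transversal* if $\mathbf F(s)\times\mathbf F(t)\ne\mathbf 0$. Two chords *cross* if their four end points are distinct and alternate on $\mathbb S$.

Fix $\eta>0$ such that $\mathbf T$ lies in an open hemisphere on each arc of length $\eta$. The end points of a chord realized by an admissible curve then have distance greater than $\eta$.

By changing $\lambda$ on two short arcs on either side of $s$, we can translate a neighborhood of $\mathbf r(s)$ by a small multiple of $\mathbf F(s)\times\mathbf F(t)$ and keep the curve fixed away from $s$. We call this a *push*. Pushes in opposite directions give the two resolutions of a transversal double point.

**Lemma 2.5.** Let $P\subset\mathbb S$ be finite and non-empty. Let $X$ be the convex set of admissible curves that agree on $P$ with a given admissible curve.

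1. Some curve in $X$ realizes no chord with an end point outside $P$. Its function $\lambda$ can be chosen with at most $M|P|$ pieces, each of the form $\lambda_0+\langle\mathbf c,\mathbf F\rangle$ with constant $\lambda_0$ and $\mathbf c$. Here $M$ depends only on $\mathcal A$.
2. After a small perturbation, any two embedded curves in $X$ are joined by a path in $X$ with only finitely many non-embedded members. Each of these realizes exactly one chord, which is transversal and disjoint from $P$.

*Proof.* For 1, start with a curve $\mathbf r\in X$ composed of the arcs of Lemma 2.2.3. For 2, start with the segment $\mathbf r_\mu=(1-\mu)\mathbf r_0+\mu\mathbf r_1$. Choose a subdivision $Q\supset P$ of mesh less than $\eta/4$ that contains all break points and has no two consecutive points in $P$. In the first case we can arrange $|Q|\le M|P|$.

Assign small vectors $\xi_q$ to the points $q\in Q$, with $\xi_q=\mathbf 0$ for $q\in P$. On each cell $[q,q']$ define
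$$\mathbf p_\xi(s)=G[s,q']\,G[q,q']^{-1}\xi_q+G[q,s]\,G[q,q']^{-1}\xi_{q'}.$$
Its derivative has the form $\langle\mathbf c,\mathbf F\rangle\mathbf F$, so adding $\mathbf p_\xi$ keeps our curves in $X$. Suppose that $s\notin P$ and that $t$ has distance at least $\eta$ from $s$. Then $\mathbf p_\xi(s)$ depends invertibly on some free vector $\xi_q$ on which $\mathbf p_\xi(t)$ does not depend. Hence $\xi\mapsto\mathbf p_\xi(s)-\mathbf p_\xi(t)$ is surjective.

We apply the parametric transversality theorem to the difference of the curve points at $s$ and $t$. Here each of $s,t$ ranges over an open cell or equals a point of $Q$, and they are not both in $P$. In the first case the domain has dimension at most two. So for almost all $\xi$ there are no zeros, which proves 1.

In the second case there is the additional variable $\mu$. For almost all $\xi$, zeros occur only with $s,t\notin Q$ and are non-degenerate. They are therefore finite in number and their chords are transversal. If two zeros have the same $\mu$, one of the chords has an end point that does not belong to the other. A push at this end point, applied to the whole path, shifts the value of $\mu$ for the first zero and not for the second. Finitely many small pushes separate all these values. ∎

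## 3. Finiteness of the Set of Knot Types

The following quantity depends only on the cones $C(I)$.

**Definition 3.1.** The *interlacing number* $\iota(\mathcal A)$ is the supremum of all $m$ such that one admissible curve realizes chords $c_0,\dots,c_m$ with pairwise distinct end points, where $c_0$ crosses each of $c_1,\dots,c_m$. It is zero if no admissible curve realizes two crossing chords.

The Casson invariant $a_2$ is the coefficient of $z^2$ in the Conway polynomial. We use its standard property as a Vassiliev invariant of order two [4]: if a singular knot has exactly two double points and their chords cross, then the alternating sum of $a_2$ over its four resolutions equals $1$.

**Lemma 3.2.** If $\iota(\mathcal A)\ge m\ge1$, then $\mathcal K(\mathcal A)$ contains two knots whose Casson invariants differ by at least $m/2$.

*Proof.* Take a curve realizing $c_0,\dots,c_m$. By Lemma 2.2.1 we may move the end points and their images slightly, so that all chords are transversal and their images are distinct. By Lemma 2.5.1 we may assume that no other chord is realized. Pushes show that all $2^{m+1}$ resolutions belong to $\mathcal K(\mathcal A)$.

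Consider the difference of $a_2$ between the positive and the negative resolution of $c_0$. It increases by $1$ whenever one of $c_1,\dots,c_m$ is switched from negative to positive. It therefore takes two values that differ by $m$, and one of them has absolute value at least $m/2$. ∎

For the converse we assume $m=\iota(\mathcal A)<\infty$. Admissible curves may still have arbitrarily many double points. We will show that, once a bounded number of curve points is pinned, no remaining crossing change alters the knot type.

Divide $\mathbb S$ into finitely many arcs, called *sectors*, on each of which $\mathbf T$ varies by an angle less than $\pi/8$. A realized chord must join two disjoint sectors $U,V$. For each such pair fix a vector $\mathbf e$ such that $\langle\mathbf e,\mathbf F\rangle$ is positive on $U$ and has no zero on $V$. For instance, take $\mathbf e=\mathbf T(s)\pm\mathbf T(t)$ with $s\in U$, $t\in V$ and the sign that gives the longer vector. The *height* $\langle\mathbf e,\mathbf r\rangle$ of every admissible curve is then strictly increasing on $U$ and strictly monotone on $V$.

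**Definition 3.3.** A pair of arcs $I\subset U$, $J\subset V$ is *soft* for $\mathbf r$ if there are admissible arcs over $I$ and $J$, with the same end points as $\mathbf r|_I$ and $\mathbf r|_J$, that meet at interior parameters. A chord between $U$ and $V$ realized by $\mathbf r$ is *shielded* if the height decreases on $V$ and there are $m+2$ disjoint soft pairs strictly above the double point, as well as $m+2$ strictly below it.

Here pairs are called disjoint if all their arcs are. Disjoint soft pairs can be turned into double points simultaneously, without changing the curve elsewhere. Softness depends only on the ends of $I$ and $J$ and on their four images. It is invariant under scaling of $\mathbf r$, and it is an open condition by Lemma 2.2.1.

**Lemma 3.4.** There is a constant $M'$, depending only on $\mathcal A$, with the following property. For every embedded admissible curve $\mathbf r$ there is a non-empty set $P$ of at most $M'$ parameters such that, for every admissible curve agreeing with $\mathbf r$ on $P$, all realized chords disjoint from $P$ are shielded.

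*Proof.* Fix disjoint sectors $U,V$, and let $Z$ be the intersection of the height ranges of $\mathbf r|_U$ and $\mathbf r|_V$. Call a compact interval $H\subset Z$ soft if its preimages in $U$ and $V$ form a soft pair. The length of an admissible arc within $U$ or $V$ is at most a constant times its height difference, and $\mathbf r(U)$, $\mathbf r(V)$ have positive distance. So the lengths of soft intervals are bounded below, and there is a largest family $H_1<\dots<H_\nu$ of disjoint soft intervals.

We use Gallai's observation that a family of compact intervals in $Z$ with at most $k$ pairwise disjoint members can be pierced by $k$ points. (Choose the infimum of the right end points and use induction on $k$.) Put $N=m+2$. We mark the end points of $Z$ and the following further heights.

- If $\nu\le2N$, we mark $\nu$ heights that pierce all soft intervals.
- If $\nu>2N$, we mark $h_-=\min H_{N+1}$, $h_+=\max H_{\nu-N}$, and the end points of the first $N$ and the last $N$ intervals $H_j$. By maximality of $\nu$, at most $N$ disjoint soft intervals lie strictly below $h_-$. We mark $N$ heights that pierce all soft intervals there, and do the same above $h_+$.

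This gives at most $6N+4$ marks. A soft interval without a mark can exist only in the second case, and it lies between $h_-$ and $h_+$. Moreover, the height decreases on $V$ in that case. Otherwise the chords obtained from $H_1,\dots,H_\nu$ would cross pairwise, which forces $\nu\le m+1$.

Let $P$ consist of the end points of all sectors and, for all pairs $U,V$, of the parameters in $U\cup V$ at marked heights. Suppose that $\tilde{\mathbf r}$ agrees with $\mathbf r$ on $P$ and realizes a chord between $U$ and $V$ that is disjoint from $P$. By monotonicity, the height of the double point lies strictly between two consecutive marks $h<h'$. Then $[h,h']$ is soft for $\mathbf r$. By openness, so is a slightly smaller interval, which contains no mark.

Thus we are in the second case, and $h_-\le h<h'\le h_+$. The first $N$ and the last $N$ intervals $H_j$ also give soft pairs for $\tilde{\mathbf r}$, because their ends are pinned. Hence the chord is shielded. ∎

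**Lemma 3.5.** Suppose that an admissible curve $\mathbf r$ realizes exactly one chord, and that this chord is transversal and shielded. Then all embedded admissible curves sufficiently close to $\mathbf r$ have the same knot type.

*Proof.* Let the chord be $\{s,t\}$ with $s\in U$, $t\in V$, and place the double point at the origin. Let $Y_+$ be the set of admissible arcs over $[s,t]$ that begin and end at the origin and have $m+1$ disjoint soft pairs between $U$ and $V$. Define $Y_-$ in the same way over $[t,s]$. The two loops of $\mathbf r$ belong to these sets.

Let $R_\pm$ be the set of all points $\rho(w)$, where $\rho\in Y_\pm$ and $w$ is an interior parameter. These sets are invariant under positive scaling, and they are open by Lemma 2.2.1.

We claim that $R_+\cap R_-=\emptyset$. Suppose that $\rho_+(w_+)=\rho_-(w_-)$. On $U\cup V$, the height of $\rho_+$ is positive at interior parameters and that of $\rho_-$ is negative. So one of the two parameters, say $w_+$, lies outside $U\cup V$. Join $\rho_+$ and $\rho_-$ to a closed curve and turn the $m+1$ soft pairs of $\rho_+$ into double points. The chord $\{w_+,w_-\}$ is still realized, and it crosses all $m+1$ new chords. This contradicts $\iota(\mathcal A)=m$ and proves the claim. Being disjoint non-empty open cones, $R_+$ and $R_-$ do not contain the origin, and neither meets the closure of the other.

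Now deform each loop of $\mathbf r$ linearly, within one of its $m+2$ soft pairs, to a loop with a double point between $U$ and $V$. The other $m+1$ pairs are not affected, so the deformation stays in $Y_\pm$. Let $\Sigma_\pm$ be the radial projection to the unit sphere of all loops in this deformation. We include the limit directions at the origin, which are $\mathbf T(s),-\mathbf T(t)$ for $\Sigma_+$ and $\mathbf T(t),-\mathbf T(s)$ for $\Sigma_-$. These four directions are distinct by transversality. Hence $\Sigma_+$ and $\Sigma_-$ are disjoint, compact and connected, and some smooth Jordan curve $\Gamma$ separates them.

Follow the fully deformed loop in $Y_+$ along $U$ up to its double point, and return along $V$. The projection of this path shows that $\Sigma_+$ contains a simple arc from $\mathbf T(s)$ to $-\mathbf T(t)$ in the open hemisphere of positive height. Likewise, $\Sigma_-$ contains a simple arc joining its two limit directions in the opposite open hemisphere. The complement of these two arcs is an annulus, in which both $\Gamma$ and the equator are essential. So there is a smooth isotopy $\phi_\mu$ of the sphere, stationary near the four limit directions, with $\phi_0=\mathrm{id}$ and $\phi_1(\Gamma)$ equal to the equator.

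Choose a ball about the origin so small that, inside it, $\mathbf r$ projects into the stationary neighborhoods. Let $\chi$ be a smooth function of the radius with values in $[0,1]$, equal to $0$ near the origin and to $1$ outside the ball. The orientation preserving diffeomorphism
$$\Phi(\mathbf y)=\|\mathbf y\|\,\phi_{\chi(\|\mathbf y\|)}\bigl(\mathbf y/\|\mathbf y\|\bigr)$$
fixes $\mathbf r$ inside the ball. It moves the two loops to opposite sides of the plane of height zero, which they now meet only at the origin.

The image under $\Phi$ of a nearby embedded admissible curve meets a thin slab around this plane in a braid with two strings. Outside the slab it is $C^1$ close to two fixed embedded arcs. Any two such knots therefore differ by full twists of the braid. These are undone by rotating the half-space above the slab. ∎

**Theorem 3.6.** For a rational spherical motion $\mathcal A$ the following are equivalent.

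1. $\mathcal A$ frames only finitely many knot types.
2. The Casson invariant is bounded on $\mathcal K(\mathcal A)$.
3. The interlacing number $\iota(\mathcal A)$ is finite.

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Lemma 3.2.

Assume 3 and let $\mathbf r$ be an embedded admissible curve. Take $P$ from Lemma 3.4, and let $X$ be the set of admissible curves agreeing with $\mathbf r$ on $P$. Every double point along a path as in Lemma 2.5.2 is shielded. By Lemma 3.5, all embedded curves in $X$ have the same knot type. By Lemma 2.5.1, this type is represented by a curve whose function $\lambda$ has at most $MM'$ pieces of the form $\lambda_0+\langle\mathbf c,\mathbf F\rangle$.

All curves of this kind form one family with finitely many real parameters, namely the break points, the coefficients and the initial point. The family is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, because the primitives of $\mathbf F$ and $\mathbf F\mathbf F^T$ are analytic on $[0,2\pi]$. By the triviality theorem, a definable family of sets $K\subset\mathbb R^3$ contains only finitely many homeomorphism types of pairs $(\mathbb R^3,K)$ [5, Chapter 9]. Each of these determines the knot type up to mirror image. This proves 1. ∎

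## 4. Contacts of the Tangent Indicatrix

We now describe what an infinite interlacing number means for the shape of $\mathbf T$.

### 4.1. A Geometric Criterion

**Definition 4.1.** A chord $\{s,t\}$ is a *return* if there are signs $\sigma,\sigma'\in\{\pm1\}$ such that, for every $\mathbf e\neq\mathbf 0$, the numbers
$$\langle\mathbf e,\sigma\mathbf F(s+\sigma h)\rangle\quad\text{and}\quad\langle\mathbf e,\sigma'\mathbf F(t+\sigma'h)\rangle$$
have the same sign for all sufficiently small $h>0$. The return is *direct* if $\sigma=\sigma'$ and *opposite* if $\sigma=-\sigma'$.

**Remark 4.2.** By analyticity these signs are well defined and non-zero. The definition says that no great circle separates the two half-branches. This implies
$$\mathbf T(s)=\pm\mathbf T(t),\qquad\mathbf T'(s)\times\mathbf T'(t)=\mathbf 0.\tag{2}$$
Suppose that the framed curves have non-zero curvature and torsion at $s$ and $t$. By Taylor's formula, a direct return then means that the two Frenet frames coincide and the two torsions have the same sign. For an opposite return, the frames differ instead by a half turn about the principal normal.

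**Lemma 4.3.** The chord $\{s,t\}$ is a return with signs $\sigma,\sigma'$ if and only if
$$\sigma\,C(s+\sigma[0,h])\ \cap\ \sigma'\,C(t+\sigma'[0,h])\ne\emptyset$$
for all small $h>0$.

*Proof.* Two open convex cones are disjoint if and only if a plane through the origin separates them. Now apply Lemma 2.2.2. ∎

Let $E$ be the set of chords that can be realized together with a crossing chord. It is open by Lemma 2.2.1. Explicitly, $\{s,t\}\in E$ if and only if
$$C[s,w]\cap-C[w,t]\cap C[t,w']\cap-C[w',s]\neq\emptyset$$
for some $w$ inside $[s,t]$ and $w'$ inside $[t,s]$. We call $\{s,t\}$ *closable* if $C[s,t]=C[t,s]=\mathbb R^3$. This means that each of the two arcs satisfies the convex hull condition by itself.

**Theorem 4.4.**

1. If there is a closable direct return, or an opposite return in $E$, then $\mathcal K(\mathcal A)$ is infinite.
2. If $\mathcal K(\mathcal A)$ is infinite, then there is a closable direct return, or an opposite return in the closure of $E$.

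*Proof.* 1. A closable direct return lies in $E$. Indeed, the chords $\{s,t\}$ and $\{s+\sigma h,t+\sigma h\}$ cross. The two short arcs between them admit a common displacement by Lemma 4.3, and for small $h$ the two long arcs admit every displacement.

So let $\{s,t\}$ be any return in $E$, and let $\mathbf r$ realize it together with a crossing chord $c_0$. Fix $m$ and a small $h_m>0$. By Lemmas 4.3 and 2.2.1 we successively find $h_m>h_{m-1}>\dots>h_1>0$ and vectors
$$\mathbf v_j\in\sigma\,C(s+\sigma[h_j,h_{j+1}])\cap\sigma'\,C(t+\sigma'[h_j,h_{j+1}]).$$
The vectors can be scaled to be arbitrarily short. Prescribe the point $\mathbf r(s)+\mathbf v_1+\dots+\mathbf v_{j-1}$ at both ends of the chord $c_j=\{s+\sigma h_j,t+\sigma'h_j\}$, and keep the point at $c_0$. The four remaining arcs can be filled in by Lemma 2.2.1. All of $c_1,\dots,c_m$ cross $c_0$. Hence $\iota(\mathcal A)=\infty$, and Theorem 3.6 applies.

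2. By Theorem 3.6, a single admissible curve can realize arbitrarily many chords of $E$ with distinct end points. By compactness, some chord $\{s,t\}$ in the closure of $E$ has arbitrarily large such families in each of its neighborhoods. Hence there are signs $\sigma,\sigma'$ such that each neighborhood contains three simultaneously realized chords
$$\{s+\sigma h_j,\ t+\sigma'h_j'\},\qquad0<h_1<h_2<h_3,\quad h_j'>0.$$
Some height function is monotone near both $s$ and $t$, so the sequence $h'_j$ is strictly monotone.

Suppose that it is decreasing in arbitrarily small neighborhoods. The displacements between the three double points then show that $\sigma\mathbf F(s+\sigma h)$ and $-\sigma'\mathbf F(t+\sigma'h)$ are separated by no plane through the origin. In particular, they have the same direction $\mathbf e_1$ at $h=0$. Choose $\mathbf e_2\perp\mathbf e_1$ having positive inner product with both for small $h>0$.

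On both half-branches the slope $\langle\mathbf e_2,\mathbf F\rangle/\langle\mathbf e_1,\mathbf F\rangle$ is analytic, zero at $h=0$ and positive afterwards. So it increases strictly with $h$. Along the branch at $s$, the second displacement therefore has a larger slope than the first. Along the branch at $t$ it has a smaller slope. This is a contradiction.

Thus $h'_j$ is increasing in all small neighborhoods, and $\{s,t\}$ is a return by Lemma 4.3. It remains to show that it is closable if $\sigma=\sigma'$. Otherwise $\langle\mathbf e,\mathbf F\rangle\ge0$ on one of its two arcs, say $[s,t]$, for some $\mathbf e\ne\mathbf 0$. One of the two half-branches lies in this arc, so $\langle\mathbf e,\mathbf F\rangle$ is positive on both. Then $\langle\mathbf e,\mathbf F\rangle\ge0$ on $[s+\sigma h_1,t+\sigma h_1']$, and the corresponding chord cannot be realized. ∎

The condition in part 1 is thus necessary and sufficient unless an opposite return lies on the boundary of $E$. Theorem 4.4 does not decide that case, while Theorem 3.6 holds without exception. The proofs of both theorems apply equally to the admissible curves of any real analytic indicatrix.

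### 4.2. Motions for Prescribed Bridge Number

When many branches share a return, they can be braided freely. Consider the cubic motion
$$\mathcal A_1=u(u+\mathbf iv)(3u-\mathbf iv)+v(u+\mathbf iv)(3u+7\mathbf iv)\,\mathbf k.$$
Let $\mathcal A_b$ be this motion run $b$ times, that is, with $\theta$ replaced by $b\theta$. It has degree $3b$.

The proof below uses the fact that the 1-jets of a system of functions form a braid with crossings of only one sign. This fact, and its combination with Garside's results, is familiar from holonomic and Legendrian knots [3].

**Theorem 4.5.** The motion $\mathcal A_b$ frames exactly the knots of bridge number at most $b$.

*Proof.* For $\mathcal A_1$, formula (1) gives
$$\mathbf F=\bigl((u^2+v^2)(9u^4-8u^2v^2-49v^4),\ \ 18u^5v-76u^3v^3-14uv^5,\ \ 72u^4v^2-8u^2v^4\bigr).$$
We denote the coordinates by $x,y,z$. The component $F_x$ has exactly one zero in each of the arcs $[0,\pi]$ and $[\pi,2\pi]$, and these zeros are simple. Hence $x$ has exactly $b$ local maxima on every curve framed by $\mathcal A_b$, and the bridge number is at most $b$.

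For the converse, put $p=F_y/F_x$. Near $\theta=0$ we have $F_x>0$ and $p=2\tau+O(\tau^3)$ with $\tau=v/u$. Near $\theta=\pi$ we have $F_x<0$ and $p=\frac27\tau+O(\tau^3)$ with $\tau=u/v$. In both cases
$$F_z/F_x=g(p)=2p^2+O(p^4),$$
where only the remainder depends on the case. In both cases $p$ increases with $x$ along admissible arcs. Therefore a smooth graph $x\mapsto(x,y(x),z(x))$ with
$$y''>0,\qquad z'=g(y'),\qquad y'\text{ running from }-\varepsilon\text{ to }\varepsilon\tag{3}$$
is an admissible arc over a small neighborhood of $0$ or, when traversed backwards, of $\pi$. The expansions also show that $\{0,\pi\}$ is an opposite return for both choices of $\sigma$. By Lemma 4.3, $C[0,\pi]$ and $C[\pi,2\pi]$ each contain two opposite vectors, so both equal $\mathbb R^3$.

Now pass to $\mathcal A_b$ and put $\theta_j=j\pi/b$ for $j=1,\dots,2b$. Let $g_j$ be the function $g$ at $\theta_j$. By Lemma 2.5.1 there is an embedded admissible curve with $\mathbf r(\theta_j)=(0,0,j)$. Between consecutive $\theta_j$ the coordinate $x$ has just one critical point. So the plane $x=0$ cuts $\mathbf r$ into two trivial tangles.

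Let $K$ have bridge number at most $b$. Put it in $b$-bridge position so that it crosses this plane at the same points, in the same order and in the same directions as $\mathbf r$. Trivial tangles with the same pairing of end points differ by a pure braid. Hence $K$ arises by pulling the two tangles of $\mathbf r$ apart and inserting a pure braid $\omega$ on $2b$ strings. Multiplying $\omega$ by full twists of all strings does not change the knot. By Garside [8], sufficiently many full twists in either direction turn any braid into one whose crossings all have the corresponding sign.

We may therefore assume that $\omega$ is given by the strings
$$x\mapsto\bigl(x,\ -\tfrac14\zeta_j'(x),\ \zeta_j(x)\bigr),\qquad-1\le x\le1.\tag{4}$$
Here the smooth functions $\zeta_j$ equal $j$ near both ends, and their graphs cross transversally and form the diagram of $\omega$. Indeed, at every crossing of (4) the string with the larger slope has the smaller $y$-coordinate, so all crossings have the same sign.

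For small $\varepsilon>0$ define
$$y_j=\tfrac12x^2-\tfrac\varepsilon4\zeta_j',\qquad z_j=\varepsilon j+\int_{-1}^x\varepsilon^{-2}g_j(\varepsilon y_j')\,\mathrm dx.$$
The integrand equals $2x^2-\varepsilon x\zeta_j''+O(\varepsilon^2)$. Integration by parts gives
$$z_j=\tfrac23(x^3+1)+4x\bigl(y_j-\tfrac12x^2\bigr)+\varepsilon\zeta_j+O(\varepsilon^2).$$
After a translation, a shear and a scaling in each plane $x=\mathrm{const}$, the strings $(x,y_j,z_j)$ thus converge to (4). So they represent $\omega$ for small $\varepsilon$.

Their images under the linear map $(x,y,z)\mapsto\varepsilon^{-3}(x,\varepsilon y,\varepsilon^2z)$ satisfy (3). These images are admissible arcs over neighborhoods of the $\theta_j$, which shrink to points as $\varepsilon\to0$. At each end of the braid, the end points form a translate of the points $(0,0,j)$, up to an error $O(\varepsilon)$.

Remove these neighborhoods from the two tangles of $\mathbf r$ and translate the tangles to the ends of the braid. By Lemma 2.2.1 the remaining gaps can be closed by changes that tend to zero with $\varepsilon$. For small $\varepsilon$ we obtain an embedded admissible curve of type $K$. ∎

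Recall that the superbridge index $\operatorname{sb}(K)$ is the minimum, over all curves of type $K$, of the largest number of local maxima of a height function. We write $\operatorname{br}(K)$ for the bridge number.

**Corollary 4.6.** The least degree $d(K)$ of a motion that frames $K$ satisfies
$$\operatorname{br}(K)\le\operatorname{sb}(K)\le d(K)\le3\operatorname{br}(K).$$

*Proof.* For a motion of degree $n$, each function $\langle\mathbf e,\mathbf F\rangle$ with $\mathbf e\ne\mathbf 0$ has at most $2n$ zeros. So each height function has at most $n$ local maxima. The upper bound is Theorem 4.5. ∎

For comparison, Adams et al. [1] proved $\operatorname{sb}(K)\le3\operatorname{br}(K)-1$ with no restriction on the curves. At the cost of one unit, Theorem 4.5 achieves this with rational PH curves that all share one indicatrix.

## 5. Examples

**Example 5.1.** Run any motion satisfying our convex hull assumption twice. Then every chord $\{s,s+\pi\}$ is a closable direct return, so infinitely many knots are framed. In contrast, $\mathcal A_1$ has a return but frames only the unknot. A return alone is therefore not sufficient in Theorem 4.4.

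**Example 5.2.** Consider the cubic motion with $\alpha=e^{\mathbf i\theta/2}$ and $\beta=e^{3\mathbf i\theta/2}+\varepsilon e^{-3\mathbf i\theta/2}$. Divide the first component of (1) by $-2\varepsilon$ and the other two by $2$. This linear map does not affect which chords can be realized. As $\varepsilon\to0$, the result converges to $(\cos3\theta,\cos2\theta,\sin2\theta)$.

The primitive of this limit realizes the crossing chords $\{0,\pi\}$ and $\{\pi/3,4\pi/3\}$. By the argument of Lemma 2.2.1, we have $\iota\ge1$ for small $\varepsilon\ne0$. By Lemma 3.2, the motion then frames a non-trivial knot.

**Example 5.3.** Consider the quartic motion with
$$\alpha=1,\qquad\beta=2\cos2\theta+\mathbf i\bigl(\tfrac12\sin2\theta+\varepsilon\sin\theta\bigr).$$
Put $k=1+\varepsilon$ at $\theta=0$ and $k=1-\varepsilon$ at $\theta=\pi$. At these two parameters,
$$\mathbf F=(-3,4,0),\qquad\mathbf F'=(0,0,2k),\qquad\mathbf F''=(32-2k^2,-16,0).$$
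The indicatrix thus touches itself, and the two branches have geodesic curvatures $20/k^2-2$. For small $\varepsilon\neq0$ these are positive and distinct. So $\{0,\pi\}$ is a direct return at an ordinary tangency.

For $\varepsilon=0$, the function $\mathbf F$ takes the values $(-3,\pm4,0)$ and $(\frac34,0,\pm1)$ on each half of the circle. These vectors positively span $\mathbb R^3$. Hence the return is closable for small $\varepsilon$, and the motion frames infinitely many knots.

The last two examples show that the degree thresholds in the next theorem are exact.

**Theorem 5.4.** Consider the motions of degree $n$ as an open subset of $\mathbb R^{4n+4}$.

1. If $n\le2$, at most the unknot is framed.
2. If $n=3$, every motion frames finitely many knots, and some frame non-trivial ones.
3. If $n\ge4$, the set of motions that frame infinitely many knots lies in a semialgebraic set of codimension one and contains a smooth hypersurface.

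In particular, an open and dense set of motions of each degree frames only finitely many knots.

*Proof.* Non-trivial knots have superbridge index at least three [12], and only finitely many have superbridge index three [11]. Together with Corollary 4.6 and Example 5.2, this gives 1 and 2.

Let $n\ge4$. By Hermite interpolation, the values and first derivatives of $\mathcal A$ at two distinct parameters can be prescribed freely. Hence $\mathcal A\mapsto(\mathbf T(s),\mathbf T'(s),\mathbf T(t),\mathbf T'(t))$ is a submersion to $TS^2\times TS^2$. The conditions (2) have codimension three there. Since $s$ and $t$ contribute only two parameters, the motions with a return lie in a semialgebraic set of codimension at least one. By Theorem 4.4, all other motions frame finitely many knots.

To obtain a hypersurface, multiply the motion of Example 5.3, for a small $\varepsilon\ne0$, from the right by $(u+\mathbf iv)^{n-4}$. This does not change $\mathbf F$. Near this motion and $(s,t)=(0,\pi)$, coincidence of the Frenet frames at $s$ and $t$ imposes three independent equations on $(\mathcal A,s,t)$. Their derivatives with respect to $s$ and $t$ are, up to sign, the two Darboux vectors. These are independent because the geodesic curvatures differ. So the solution manifold projects locally onto a smooth hypersurface of motions. Equality of the torsion signs and closability are open conditions, so Theorem 4.4 applies along this hypersurface. ∎

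## 6. Conclusion

The spherical part of a closed framing motion restricts the topology of the framed curve much more than its degree does. A generic spherical motion allows only finitely many knots, however complicated the speed function is. Infinitely many knots require a return of the indicatrix, and they are always detected by the Casson invariant.

Several questions remain. We have not reduced the criterion of Theorem 3.6 to a local test when an opposite return lies on the boundary of $E$. Moreover, a knot framed by one motion is framed by all nearby motions. The number of framed knots therefore tends to infinity as a generic motion approaches the hypersurface of Theorem 5.4, and it would be interesting to know the rate. Finally, we do not know whether the degree $d(K)$ of Corollary 4.6 can exceed the superbridge index of a non-trivial knot.

## References

[1] C. Adams, N. Agarwal, R. Allen, T. Khandhawit, A. Simons, R. Winarski, M. Wootters, Superbridge and bridge indices for knots, J. Knot Theory Ramifications 30 (2021) 2150009.

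[2] C. Adams, D. Collins, K. Hawkins, C. Sia, R. Silversmith, B. Tshishiku, Duality properties of indicatrices of knots, arXiv:1205.5248.

[3] J. S. Birman, N. C. Wrinkle, Holonomic and Legendrian parametrizations of knots, arXiv:math/9810026.

[4] S. Chmutov, S. Duzhin, J. Mostovoy, Introduction to Vassiliev Knot Invariants, Cambridge University Press, 2012.

[5] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[6] R. T. Farouki, S. H. Kim, H. P. Moon, Construction of periodic adapted orthonormal frames on closed space curves, Comput. Aided Geom. Design 76 (2020) 101802.

[7] W. Fenchel, On the differential geometry of closed space curves, Bull. Amer. Math. Soc. 57 (1951) 44–54.

[8] F. A. Garside, The braid group and other groups, Quart. J. Math. Oxford 20 (1969) 235–254.

[9] M. Ghomi, h-Principles for curves and knots of constant curvature, Geom. Dedicata 127 (2007) 19–35.

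[10] M. Ghomi, M. Raffaelli, h-Principles for curves and knots of constant torsion, arXiv:2410.06027.

[11] C. B. Jeon, G. T. Jin, There are only finitely many 3-superbridge knots, J. Knot Theory Ramifications 10 (2001) 331–343.

[12] N. H. Kuiper, A new knot invariant, Math. Ann. 278 (1987) 193–209.

[13] J. W. Milnor, On the total curvature of knots, Ann. of Math. 52 (1950) 248–257.

[14] H.-P. Schröcker, Z. Šír, Closed bounded rational framing motions, arXiv:2505.18199.
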